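# Sparse Recovery with Initial Support Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do Ba and Indyk showed that $(1+\epsilon)$-approximate $k$-sparse recovery takes only $O((k/\epsilon)\log(s/k))$ linear measurements when the decoder is told a set of $s$ coordinates in which to search. They suggested tracking as an application, with the neighborhood of the previous positions serving as the set. A tracker, however, does not know the previous positions. We ask what tracking costs when the support is revealed *only once* and then moves forever along the edges of a graph, with arbitrary amplitudes and noise.

Let $s$ be the largest number of vertices within distance $\lceil 1/\delta\rceil$ of $k$ vertices. We show that, for every sufficiently large connected graph,
$$\Theta((k/\epsilon)\log(s/k))$$
measurements per frame are necessary and sufficient for a $(1+\epsilon)$-approximation in all but a $\delta$ fraction of the frames. The bound depends on neither the dimension nor the number of frames. When the support consists of $k$ moving objects, it is attained by solving one convex program per frame.

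## 1 Introduction

In *stable sparse recovery*, a signal $x\in\mathbb R^n$ is observed through a sketch $Ax$, where $A$ is a random $m\times n$ matrix. The goal is to output $\hat x$ such that, with probability $3/4$,
$$\|x-\hat x\|_2^2\le(1+\epsilon)\min_{|K|\le k}\|x-x_K\|_2^2 . \tag{1}$$
This can be done with $m=O((k/\epsilon)\log(n/k))$ [9], which is optimal unless $\epsilon$ is very small [18].

Do Ba and Indyk [8] introduced *sparse recovery with partial support knowledge* (SRPSK). There the decoder receives a set $S$ after the measurements are taken, and the minimum in (1) is restricted to $K\subseteq S$. They showed that $n$ can then be replaced by $|S|$ in the measurement bound. Their first motivating example is tracking: objects move little between frames, so $S$ can be the neighborhood of their last positions.

This leaves open where $S$ comes from after the first frame. Feeding back the previous output fails for two reasons. First, each recovery may err, and a single error can remove an object from all later candidate sets. Second, even a successful recovery need not locate a faint object, which can drift away and brighten later. Lowering the failure probability does not help with the second problem.

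In this paper we remove the source of the sets. The coordinates are the vertices of a connected graph $G$, and $N_r(K)$ is the set of vertices within distance $r$ of $K$. A *trajectory* is a sequence of sets $K_0,K_1,\dots$ of size at most $k$ with $K_t\subseteq N_1(K_{t-1})$. The decoder is told $G$ and $K_0$. It then sees sketches $A_tx_t$ of arbitrary frames $x_1,x_2,\dots$ and must output $\hat x_t$ as each one arrives. Frame $t$ is *lost* unless
$$\|x_t-\hat x_t\|_2^2\le(1+\epsilon)\|x_t-(x_t)_{K_t}\|_2^2 . \tag{2}$$
If $K_t$ holds the $k$ largest entries of $x_t$ in $S=N_1(K_{t-1})$, then (2) is exactly the SRPSK guarantee, for a set $S$ that the decoder never sees. We require that at most $\delta T$ of the first $T$ frames are lost, for every $T$. We call this *sparse recovery with initial support knowledge* (SRISK).

**Results** Let
$$s(r)=\max_{|K|\le k}|N_r(K)|,\qquad R=\lceil1/\delta\rceil,\qquad s=s(R).$$
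For every connected graph, we show that SRISK takes
$$m=\Theta((k/\epsilon)\log(s/k)) \tag{3}$$
measurements per frame, provided that $n\ge k(R+1)$ and $n\ge(k/\epsilon^2)\log(s/k)$. Thus tracking without help costs as much as SRPSK with support knowledge that is $1/\delta$ frames old. In particular:

- For constant $\delta$, (3) equals $\Theta((k/\epsilon)\log(s(1)/k))$. This is the bound of [8] for a decoder that is given the true previous support in every frame.
- On the two-dimensional pixel grid, (3) equals $\Theta((k/\epsilon)\log(1/\delta))$.
- On large $\Delta$-regular graphs of high girth, with $\Delta\ge3$, it equals $\Theta(k\log\Delta/(\epsilon\delta))$. Here the dependence on $1/\delta$ is linear.

For general trajectories, in which objects may split, our decoder takes time exponential in $k$. For trajectories formed by $k$ walks, we give a decoder that solves one convex program of polynomial size per frame. We do not know an efficient decoder for the general case.

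We also show that two features of the problem are necessary. If (2) must hold with probability $3/4$ in each individual frame, or if one matrix is reused in all frames, then the factor $\log(n/k)$ returns.

**Motivation** Recursive recovery of sparse sequences has a large literature, surveyed in [21]. Modified-CS [20] uses the previous support estimate as partial knowledge. Its stability analysis [19] assumes that few support elements change per frame and that new coefficients grow at a prescribed rate. That analysis, like the one in [6], also uses restricted isometry conditions on all $n$ columns, so the number of rows depends on $n$. Mota et al. [16] allow the support to change quickly if the values are well predicted. Their guarantee is for noiseless signals, uses a number of rows that grows with $\log n$, and has a success probability that decays with the number of frames. Bayesian methods such as [22] assume a stochastic model of the signal. For the guarantee (2) on arbitrary frames, we know of no earlier bound better than that of solving (1) afresh in each frame.

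The closest work in spirit is on the *trajectory codes* of Ostrovsky, Rabani and Schulman [17], which let a receiver follow a walk on a graph over a noisy channel. Their encoder knows the position and may apply any map to it. Our encoder is linear and sees all objects superimposed, and an adversary chooses how visible each object is.

**Our techniques** The *lower bound* keeps the objects dark while they move for about $1/\delta$ steps, and then shows them for one frame. A constant fraction of these frames must be recovered. We analyze one of them by the Gaussian channel argument of Price and Woodruff [18].

For the *upper bounds*, the decoder keeps weights on the possible positions and spreads them along the graph, in the manner of algorithms for tracking experts [11, 5]. As in mistake-bound arguments [14], we want every lost frame to multiply the weight of the true support by a large factor. The difficulty is that the decoder gets no feedback, so the update must come from the same sketch that was too short for recovery.

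The first decoder samples supports from the weights, fits the sketch in two greedy steps, and promotes the supports that would have fitted better. The two-step fit is a version of Audibert's star estimator [2], and its analysis follows the geometric inequality of [13].

The second decoder keeps one weight per vertex. It solves a square-root Lasso [4] whose penalty has, as its dual ball, *the set of permitted weight updates*. The primal solution is the estimate and the dual solution is the update. We show that either the estimate satisfies (2), or the update multiplies the product of the true weights by $e^{\Omega(\epsilon m)}$. Priors known only to the decoder appear in [12, 1], and sharp oracle inequalities for Lasso-type estimators appear in [3]. Such results describe recovery when the prior is good enough. We need a guarantee of progress when it is not.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and logarithms are natural. For $K\subseteq[n]$, let $\bar K$ be its complement, let $\mathbb R^K\subseteq\mathbb R^n$ be the space of vectors supported in $K$, and let $x_K$ be the projection of $x$ onto $\mathbb R^K$. We use exact real arithmetic, assume that convex programs are solved exactly, and do not optimize constants.

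Throughout, $G$ is a connected undirected graph on $[n]$, with $n\ge2k$, $0<\epsilon\le1$ and $0<\delta\le1/4$. A *walk* moves to a neighbor or stays in place at each step. A trajectory is *non-branching* if $K_t=\{v_1(t),\dots,v_k(t)\}$ for $k$ walks $v_1,\dots,v_k$. The walks may meet and separate.

A solution to SRISK with parameters $(G,k,\epsilon,\delta)$ is a distribution over sequences $A_1,A_2,\dots$ of $m\times n$ matrices, $m\ge1$, together with a possibly randomized decoder that knows the matrices. As in SRPSK, the side information arrives after the matrices are drawn: the decoder receives a copy of $G$ with arbitrarily relabeled vertices, and a set $K_0$. It computes $\hat x_t$ from $A_1x_1,\dots,A_tx_t$. For every relabeling, every sequence of frames and every trajectory starting at $K_0$, we require
$$\Pr[\text{for all }T,\text{ at most }\delta T\text{ of the first }T\text{ frames are lost}]\ge3/4. \tag{4}$$

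**Lemma 1.** *For all positive integers $a,b$,*
$$\lceil s(a+b)/k\rceil\le\lceil s(a)/k\rceil\,\lceil s(b)/k\rceil\qquad\text{and}\qquad s(a)\ge\min\{n,k(a+1)\}.$$

*Proof.* If $|K|\le k$, then $N_a(K)$ is a union of $\lceil s(a)/k\rceil$ sets of size at most $k$. Hence $|N_{a+b}(K)|\le\lceil s(a)/k\rceil s(b)$, which gives the first claim.

The second claim is clear if $n\le a+1$. Otherwise, a theorem of Meir and Moon [15], applied to a spanning tree, gives a set $X$ with $|X|\le n/(a+1)$ and $N_a(X)=[n]$. If $|X|\le k$, then $s(a)=n$. If not, assign each vertex to a nearest element of $X$. The $k$ largest classes contain at least $kn/|X|\ge k(a+1)$ vertices. □

In particular, $s(a)\ge2k$ for all $a\ge1$.

## 3 Lower bounds

We begin with a distribution for a single frame. Let $C_1,\dots,C_k\subseteq[n]$ be disjoint sets of size $D\ge1$. Let $\pi$ be a random permutation of $[n]$ such that $\pi(v)$ is uniform for every $v$. Put $Q=2^{18}$ and $\alpha=70\sqrt{\epsilon/k}$. Independently choose $v_j$ uniform in $C_j$, $a_j$ uniform in $\{\pm1,\dots,\pm Q\}$, and $g\sim N(0,I_n/n)$. Set
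$$z=\alpha\sum_{j=1}^k a_je_{\pi(v_j)},\qquad x=z+g. \tag{5}$$

**Lemma 2.** *Let $A$ be a random $m\times n$ matrix independent of $\pi$. Let $W$ be side information such that $(A,\pi,W)$ is independent of $(a,v,g)$. Suppose that a function $\hat x$ of $(A,\pi,W,Ax)$ satisfies $\|x-\hat x\|^2\le(1+\epsilon)\|g\|^2$ with probability at least $3/16$. Then*
$$m=\Omega(\min\{(k/\epsilon)\log(2D),\ \epsilon n\}).$$

*Proof.* Assume $m\le\epsilon n$. Let $\Pi$ be the orthogonal projection onto the row space of $A$, and let $d=z-\hat x$. Given $A$, the vector $g'=g-\Pi g$ is independent of $d$. Therefore
$$X=\|\Pi g\|+|\langle g',d\rangle|/\|d\|$$
has $\mathbb E X^2\le2(m+1)/n\le4\epsilon$, where the second term is read as $0$ if $d=0$. By Markov's inequality, $X^2\le128\epsilon$ and $\|g\|^2\le32$ both hold except with probability $1/16$. Since $x-\hat x=d+g$ and $|\langle d,g\rangle|\le X\|d\|$, with probability at least $1/8$ we have
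$$\|d\|^2-2\sqrt{128\epsilon}\,\|d\|\le32\epsilon,\qquad\text{and hence}\qquad\|d\|\le24\sqrt\epsilon . \tag{6}$$

On $\pi(C_j)$, the vector $z$ takes one of $q=2QD$ values, at mutual distance at least $\alpha$. Guess the pair $(a_j,v_j)$ by rounding $\hat x$ to the nearest value. Each wrong guess contributes at least $\alpha^2/4$ to $\|d\|^2$, so under (6) at least half of the $k$ guesses are right. Guesses independent of $(a,v)$ would achieve this with probability at most $2^kq^{-k/2}$. Data processing for relative entropy now gives
$$I(a,v\,;Ax\mid A,\pi,W)\ge\tfrac18\log\frac{q^{k/2}}{2^k}-\log2\ge\frac k{16}\log(2D). \tag{7}$$

On the other hand, this mutual information is at most the expected relative entropy of $N(\Pi z,\Pi/n)$ from $N(0,\Pi/n)$, which is $\frac n2\mathbb E\|\Pi z\|^2$. The signs in (5) are independent and each $\pi(v_j)$ is uniform, so $\mathbb E[zz^T]=(\mathbb E\|z\|^2/n)I_n$. Since $z$ is independent of $A$,
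$$I(a,v\,;Ax\mid A,\pi,W)\le\frac m2\,\mathbb E\|z\|^2=O(\epsilon m). \tag{8}$$
Comparing (7) and (8) proves the lemma. □

**Theorem 3.** *Every solution to SRISK has $m=\Omega(\min\{(k/\epsilon)\log(s/k),\epsilon n\})$. This holds even for non-branching trajectories, and even if (4) is required for only one prescribed $T\ge1/\delta$. If $G$ is vertex-transitive, it holds even when the labeling is known before the matrices are drawn.*

*Proof.* Let $r=\lfloor1/(4\delta)\rfloor\ge1$ and $D=\lfloor s(r)/(2k)\rfloor\ge1$. Take a set $N_r(K)$ of size $s(r)$ with $|K|\le k$, and partition it into at most $k$ parts, each inside a ball of radius $r$. Cut every part into cells of size $D$, discarding fewer than $D$ vertices per part. At least $s(r)-kD\ge kD$ vertices remain. So there are disjoint cells $C_1,\dots,C_k$ and centers $c_1,\dots,c_k$, not necessarily distinct, with $C_j\subseteq N_r(\{c_j\})$.

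Relabel $G$ by a uniformly random permutation $\pi$. If $G$ is vertex-transitive, use a uniformly random automorphism instead, which leaves the labeled graph unchanged.

Call the times $r,3r,5r,\dots$ *flashes*. At each flash, draw a frame from (5) with fresh $(a,v,g)$. All other frames are zero. Walk $j$ is at $\pi(c_j)$ at the even multiples of $r$, and at the current $\pi(v_j)$ at each flash.

The first $T$ frames contain at least $T/(3r)$ flashes. With probability at least $3/4$, at most $\delta T\le T/(4r)$ of them are lost, so at least a quarter of them are not. Hence some fixed flash $t$ is not lost with probability at least $3/16$. In that frame $\|x_t-(x_t)_{K_t}\|\le\|g\|$. Thus Lem. 2 applies, with $W$ consisting of the other matrices, the earlier frames and the decoder's coins.

Finally, $R\le8r$ and $\lceil s(r)/k\rceil\le2D+2\le(2D)^2$. By Lem. 1, $s/k\le(2D)^{16}$. □

**Theorem 4.** *Suppose that either (a) condition (4) is replaced by the requirement that each fixed frame satisfy (2) with probability $3/4$, or (b) the matrices must satisfy $A_1=A_2=\cdots$. Then $m=\Omega(\min\{(k/\epsilon)\log(n/k),\epsilon n\})$.*

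*Proof.* Draw $x$ from (5), using any disjoint cells of size $D=\lfloor n/k\rfloor$. Let the first $n$ frames be zero, which gives the walks time to reach the support of $z$. Let all later frames equal $x$.

In case (a), apply Lem. 2 to $\hat x_{n+1}$. In case (b), every nonzero sketch equals $A_1x$. For $t$ uniform in $\{n+1,\dots,4n\}$, frame $t$ is not lost with probability at least $\frac34\cdot\frac23$. Apply Lem. 2 to $\hat x_t$. □

## 4 Upper bounds

In this section the matrices $A_t$ are independent, with i.i.d. $N(0,1/m)$ entries. We set
$$\eta=\sqrt\epsilon/20,\qquad\Lambda=\lceil(es/k)^k\rceil .$$
A set of size at most $s$ has at most $\Lambda$ subsets of size at most $k$.

We prove more than (4). The event in (4) will hold for all permitted trajectories from $K_0$ simultaneously. Moreover, $x_t$ may depend on the earlier matrices and outputs. The *past* at frame $t$ consists of $x_t$ and everything from the earlier frames.

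We use three standard facts. For (a) and (b), see [7]. Part (c) is Gordon's comparison inequality [10, Lem. 3.1] in expectation, combined with $\mathbb E\|g'\|\ge\sqrt m-1$ for $g'\sim N(0,I_m)$.

**Lemma 5.** *Let $\Gamma$ be an $m\times n$ matrix with i.i.d. $N(0,1)$ entries, let $A=\Gamma/\sqrt m$, and let $g\sim N(0,I_n)$.*

*(a) A 1-Lipschitz function of a standard Gaussian vector is at least $u\ge0$ above its mean with probability at most $e^{-u^2/2}$. The same bound holds below the mean.*

*(b) There is a constant $c>0$ such that, for any fixed subspace of dimension at most $c\eta^2m$, with probability at least $1-2e^{-c\eta^2m}$ all $u,u'$ in the subspace satisfy*
$$|\langle Au,Au'\rangle-\langle u,u'\rangle|\le\eta\|u\|\|u'\|. \tag{9}$$

*(c) If $\psi$ is continuous on a nonempty closed subset $\Sigma$ of the unit sphere, then*
$$\mathbb E\min_{d\in\Sigma}\big(\|\Gamma d\|+\psi(d)\big)\ge\sqrt m-1-\mathbb E\max_{d\in\Sigma}\big(\langle g,d\rangle-\psi(d)\big).$$

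A *schedule* of length $\ell$ is a sequence of times $0=t_0<t_1<\dots<t_\ell$ with gaps at most $R$. Along a schedule, every trajectory satisfies $K_{t_i}\subseteq N_R(K_{t_{i-1}})$. Any $b$ times in $[T]$ extend to a schedule of length at most $b+T/R$, by adding the multiples of $R$.

The next lemma bounds the number of frames in which the random choices are unlucky.

**Lemma 6.** *For each $t$ and each set $K$ of size at most $k$, let $F_t(K)$ be an event determined by the end of frame $t$. Suppose that its probability given the past is at most $\beta=1/(50R\Lambda^3)$. Then, with probability at least $3/4$, for every trajectory from $K_0$ and every $T$, the event $F_t(K_t)$ occurs for at most $T/(2R)$ values of $t\le T$.*

*Proof.* If the conclusion fails, then for some $j\ge1$ and some trajectory, $F_t(K_t)$ occurs at $j$ times in $[2Rj]$. There are at most $\binom{2Rj}{j}\le(2eR)^j$ choices of these times. They extend to a schedule of length at most $3j$, so there are at most $\Lambda^{3j}$ choices of the sets $K_t$ at these times. For each choice, all $j$ events occur with probability at most $\beta^j$. The total is at most $\sum_{j\ge1}(2e/50)^j<1/4$. □

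We first treat general trajectories. Given $y=Ax$ and $J\subseteq[n]$, let $u^J$ minimize $\|y-Au\|$ over $u\in\mathbb R^J$, and let $\operatorname{res}(J)$ be the minimum value.

**Lemma 7.** *Suppose that $\operatorname{res}(J)\le\operatorname{res}(K)$ and $\operatorname{res}(J\cup J')\le\operatorname{res}(J\cup K)$. Suppose also that (9) holds on the span of $x$ and $\mathbb R^{K\cup J\cup J'}$. Then $\hat x=u^{J\cup J'}$ satisfies $\|x-\hat x\|^2\le(1+\epsilon)\|x-x_K\|^2$.*

*Proof.* Let $\nu=x-x_K$, $d=x_K-\hat x$ and $\gamma=\|A\nu\|^2-\operatorname{res}(J\cup J')^2$. We have $\operatorname{res}(J)\le\operatorname{res}(K)\le\|A\nu\|$. By Pythagoras' theorem,
$$\|A(\hat x-u^J)\|^2=\operatorname{res}(J)^2-\operatorname{res}(J\cup J')^2\le\gamma .$$
The midpoint of $u^J$ and $x_K$ lies in $\mathbb R^{J\cup K}$, so the parallelogram law gives
$$\operatorname{res}(J\cup J')^2\le\operatorname{res}(J\cup K)^2\le\|A\nu\|^2-\tfrac14\|A(u^J-x_K)\|^2 .$$
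Thus $\|A(u^J-x_K)\|^2\le4\gamma$, and by the triangle inequality $\|Ad\|^2\le9\gamma$.

Since $-\gamma=2\langle A\nu,Ad\rangle+\|Ad\|^2$, we obtain $2\langle A\nu,Ad\rangle+\frac{10}9\|Ad\|^2\le0$. Apply (9), and note that $\frac{10}9(1-\eta)\ge\frac{19}{18}$. This gives
$$\|x-\hat x\|^2-\|\nu\|^2=2\langle\nu,d\rangle+\|d\|^2\le2\eta\|\nu\|\|d\|-\tfrac1{18}\|d\|^2\le18\eta^2\|\nu\|^2\le\epsilon\|\nu\|^2 .\qquad\square$$

**Theorem 8.** *SRISK can be solved with $m=O((k\log(s/k)+\log(1/\delta))/\epsilon)$. The time per frame is polynomial in $n^k$, $1/\epsilon$ and $1/\delta$.*

*Proof.* Let $M=(3R\Lambda)^4$. The decoder keeps nonnegative weights $\mu_t^+$, of total mass at most $3$, on the sets of size at most $k$. Initially $\mu_0^+$ is the unit mass at $K_0$. In frame $t$ it does the following.

1. Give each set $K$ the weight
$$\frac1{3R\Lambda}\max\{\mu^+_{t'}(K'):\ \max(0,t-R)\le t'<t,\ K\subseteq N_R(K')\}.$$
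The total weight lies in $(0,1]$. Scale it up to a probability distribution $\mu_t$.
2. Draw two lists, each of $M^2$ independent samples from $\mu_t$. Let $J$ minimize $\operatorname{res}(J)$ over the first list. Let $J'$ minimize $\operatorname{res}(J\cup J')$ over the second. Output $\hat x_t=u^{J\cup J'}$.
3. Define
$$\mathcal E_1=\{K:\operatorname{res}(K)<\operatorname{res}(J)\},\qquad\mathcal E_2=\{K:\operatorname{res}(J\cup K)<\operatorname{res}(J\cup J')\}.$$
If both families have $\mu_t$-mass at most $1/M$, *promote* every set in $\mathcal E_1\cup\mathcal E_2$ by multiplying its weight by $M$. Otherwise change nothing. The resulting weights are $\mu_t^+$, and their total is at most $3$.

Let $F_t(K)$ be the event that the mass condition in step 3 fails, or that (9) fails on the span of $x_t$ and $\mathbb R^{K\cup I\cup I'}$ for some $I,I'$ from the two lists. We bound its probability given the past.

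Fix $A_t$, and let $\rho$ be the least value with $\mu_t\{I:\operatorname{res}(I)\le\rho\}>1/M$. The mass of $\mathcal E_1$ can exceed $1/M$ only if the first list misses this family. That has probability at most $(1-1/M)^{M^2}\le e^{-M}$. The same argument applies to $\mathcal E_2$ once $J$ is fixed. Also, the lists are independent of $A_t$, and the $M^4$ subspaces have dimension at most $3k+1$. By Lem. 5(b), a suitable $m=O((k+\log M)/\epsilon)$ gives
$$\Pr[F_t(K)\mid\text{past}]\le2e^{-M}+2M^4e^{-c\eta^2m}\le\beta .$$
This is the claimed number of rows, and Lem. 6 applies.

Now fix a trajectory and a horizon $T$. If frame $t$ is lost and $F_t(K_t)$ does not occur, then $K_t$ is promoted, by Lem. 7. Suppose that $K_t$ is promoted at $b\ge1$ times $t\le T$. Extend these times to a schedule of length $\ell\le b+T/R$. Step 1 ensures that $\mu_{t_i}(K_{t_i})\ge\mu^+_{t_{i-1}}(K_{t_{i-1}})/(3R\Lambda)$, so
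$$3\ge\mu^+_{t_\ell}(K_{t_\ell})\ge M^b(3R\Lambda)^{-\ell}\ge(3R\Lambda)^{3b-T/R}.$$
Hence $3b-T/R\le1\le b$, that is, $b\le T/(2R)$. Together with Lem. 6, at most $T/R\le\delta T$ frames are lost. □

We now turn to the efficient decoder, and describe it first for a single frame. A *hint* is a nonzero vector $w\in[0,1/2]^n$ with $\sum_vw(v)\le k$. Let $U$ be its support. For $i\in\{2,3\}$, define the compact symmetric convex set
$$B_i=\Big\{\theta\in\mathbb R^U:\ w(v)e^{\theta(v)^2}\le1\text{ for all }v,\quad\sum_vw(v)e^{\theta(v)^2}\le ik\Big\}.$$
Given $y=Ax$, and with $\lambda=100/\sqrt m$, the decoder computes
$$\hat x\in\operatorname*{arg\,min}_{u\in\mathbb R^U}\Big(\|y-Au\|+\lambda\max_{\theta\in B_3}\langle\theta,u\rangle\Big). \tag{10}$$
The penalty is a norm on $\mathbb R^U$, so a minimizer exists. By the subgradient optimality condition, there is a $\theta\in B_3$ such that
$$\theta\text{ maximizes }\langle\cdot,\hat x\rangle\text{ over }B_3,\qquad\hat x\text{ minimizes }\|y-Au\|+\lambda\langle\theta,u\rangle\text{ over }\mathbb R^U. \tag{11}$$
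Explicitly, $\theta=(A^Tq)_U/\lambda$, where $q$ solves the dual program: maximize $\langle q,y\rangle$ subject to $\|q\|\le1$ and $(A^Tq)_U\in\lambda B_3$. This program has $m$ variables and at most $n+2$ constraints. The updated weights are
$$w^+(v)=w(v)e^{\theta(v)^2}. \tag{12}$$
They are at most $1$, and their sum is at most $3k$.

For the analysis, fix $K\subseteq U$ with $|K|\le k$. Put $\nu=x-x_K$, and define the seminorm $p(d)=\max_{\phi\in B_2}\langle\phi,d_{\bar K}\rangle$. Call $A$ *regular for $K$* if, for all $d\in\mathbb R^U$,
$$\|Ad\|\ge(1-\eta)\|d\|-2p(d)/\sqrt m, \tag{13}$$
$$\big|\|A\nu\|-\|\nu\|\big|\le\eta\|\nu\|, \tag{14}$$
$$\langle A\nu,Ad\rangle\ge\langle\nu,d\rangle-\|\nu\|\big(4\eta\|d\|+3p(d)/\sqrt m\big). \tag{15}$$
Regularity is likely no matter how little weight the hint puts on $K$.

**Lemma 9.** *Fix $x$, $w$ and $K$. If $\eta^2m\ge400k$, then $A$ is regular for $K$ with probability at least $1-3e^{-\eta^2m/8}$.*

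*Proof.* Let $\Sigma$ be the unit sphere of $\mathbb R^U$. The function
$$f(\xi)=\max_{d\in\Sigma}\big(\langle\xi,d\rangle-2p(d)\big)$$
is even and 1-Lipschitz on $\mathbb R^n$. We claim that $\mathbb Ef(g)\le9\sqrt k$ for $g\sim N(0,I_n)$.

Define $\phi\in\mathbb R^U$ by clipping $g(v)/2$ to $[-b_v,b_v]$, where $b_v=\sqrt{\log(1/w(v))}$. Then $w(v)e^{\phi(v)^2}\le1$ for all $v$. Since $\mathbb Ee^{g(v)^2/4}=\sqrt2$, Markov's inequality gives $\phi\in B_2$ with probability at least $1-1/\sqrt2>0.29$. On this event, $f(g)\le\|g_U-2\phi_{\bar K}\|$. Using $\mathbb E(|g(v)|-u)_+^2\le e^{-u^2/2}$ with $u=2b_v$, we get
$$\mathbb E\|g_U-2\phi_{\bar K}\|^2\le|K|+\sum_vw(v)^2\le2k.$$
So $f(g)\le\sqrt{50k}$ with probability at least $0.29-0.04=1/4$. By Lem. 5(a), $\mathbb Ef(g)\le\sqrt{50k}+\sqrt{2\log4}\le9\sqrt k$, as claimed.

Let $\Gamma=\sqrt mA$. Let $\omega=\nu/\|\nu\|$, or any fixed unit vector if $\nu=0$, and let $\chi=\|\Gamma\omega\|$. Since $\Gamma(I-\omega\omega^T)$ is independent of $\Gamma\omega$, we can write
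$$\Gamma^T\Gamma\omega=\chi^2\omega+\chi g^\perp,$$
where $g^\perp$ is distributed as $(I-\omega\omega^T)g$. Consider
$$Z_1=\max_{d\in\Sigma}\big(\sqrt m-\|\Gamma d\|-2p(d)\big),\qquad Z_2=|\chi-\sqrt m|,\qquad Z_3=f(g^\perp).$$
Each is distributed as a 1-Lipschitz function of a standard Gaussian vector. By Lem. 5(c), $\mathbb EZ_1\le1+9\sqrt k$. Also $\mathbb EZ_2\le\mathbb E|\chi^2-m|/\sqrt m\le\sqrt2$, and $\mathbb EZ_3\le\mathbb Ef(g)+1$. All three means are at most $10\sqrt k\le\eta\sqrt m/2$. By Lem. 5(a), all three variables are at most $\eta\sqrt m$ with the stated probability.

The bounds on $Z_1$ and $Z_2$ give (13) and (14). For (15), write
$$\langle A\omega,Ad\rangle=\frac{\chi^2}m\langle\omega,d\rangle+\frac\chi m\langle g^\perp,d\rangle .$$
Here $|\chi^2/m-1|\le2.05\eta$ and $\chi\le1.05\sqrt m$. The bound on $Z_3$ gives $|\langle g^\perp,d\rangle|\le\eta\sqrt m\|d\|+2p(d)$, and (15) follows. □

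The next lemma is the key step: either the estimate is good, or the update is large on $K$.

**Lemma 10.** *If $A$ is regular for $K$ and $\lambda\|\theta_K\|\le\eta$, then $\|x-\hat x\|^2\le(1+\epsilon)\|x-x_K\|^2$.*

*Proof.* Let $d=x_K-\hat x\in\mathbb R^U$, $h=x-\hat x=\nu+d$ and $P=p(d)/\sqrt m$.

For every $\phi\in B_2$, the vector $\theta_K+\phi_{\bar K}$ lies in $B_3$, because each coordinate in $K$ contributes at most $1$ to the sum. The first part of (11) therefore gives $\langle\theta_{\bar K},\hat x\rangle\ge p(\hat x)$. Since $d_{\bar K}=-\hat x_{\bar K}$, it follows that
$$\langle\theta,d\rangle\le\|\theta_K\|\|d\|-p(d).$$
Apply the second part of (11) with $u=\hat x+\tau d$. For $\tau\ge0$ we obtain
$$\|Ah\|\le\|A(\nu+(1-\tau)d)\|+\tau(\eta\|d\|-100P). \tag{16}$$

There is nothing to prove if $\|h\|\le\|\nu\|$. Otherwise, since (13)–(16) are homogeneous in $(\nu,d)$, we may scale so that $\|h\|=1$. Then $\|\nu\|\le1$ and $\|d\|\le2$.

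We first bound $\sigma=\|Ah\|+\|Ah'\|$ on both sides, where $h'=\nu+d/2$. By (14), and (16) with $\tau=1$,
$$\|Ah\|+100P\le1+3\eta\le1.15 .$$
Since $h'=(\nu+h)/2$, we get $\|Ah'\|\le1.1$, so $\sigma\le9/4$. Since $\nu=2h'-h$ and $d=2h-2h'$, inequalities (13) and (14) give
$$4\sigma\ge\|A\nu\|+\|Ad\|\ge(1-\eta)(\|\nu\|+\|d\|)-2P\ge0.95-0.023 .$$
Hence $\sigma\ge1/5$.

Now take $\tau=1/2$ in (16) and multiply by $\sigma$:
$$\langle A\nu,Ad\rangle+\tfrac34\|Ad\|^2=\|Ah\|^2-\|Ah'\|^2\le\tfrac98\eta\|d\|-10P. \tag{17}$$
By (13) and $\|d\|\le2$,
$$\|Ad\|^2\ge\|d\|^2+2\|d\|(\|Ad\|-\|d\|)\ge\|d\|^2-4\eta\|d\|-8P .$$
Together with (15), this shows that the left side of (17) is at least $\langle\nu,d\rangle+\frac34\|d\|^2-7\eta\|d\|-9P$. Since $P\ge0$, we conclude that $\langle\nu,d\rangle+\frac34\|d\|^2\le9\eta\|d\|$. Therefore
$$1-\|\nu\|^2=2\langle\nu,d\rangle+\|d\|^2\le18\eta\|d\|-\tfrac12\|d\|^2\le162\eta^2\le\epsilon/2 .$$
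Thus $(1+\epsilon)\|\nu\|^2\ge(1+\epsilon)(1-\epsilon/2)\ge1=\|h\|^2$. □

**Theorem 11.** *For non-branching trajectories, SRISK can be solved with $m=O((k/\epsilon)\log(Rs/k))$. In each frame the decoder solves one instance of (10), with its dual, and performs $\operatorname{poly}(n,m,R)$ further operations.*

*Proof.* Some balls of radius $R$ may have far more than $s/k$ vertices, so we first set aside a crowded region. Choose $k$ balls of radius $R$ greedily, each covering as many new vertices as possible, and let $H$ be their union. Then $|H|\le s$. For any vertex $u$, every greedy step covers at least $|N_R(\{u\})\setminus H|$ new vertices. Hence
$$|N_R(\{u\})\setminus H|\le s/k\qquad\text{for all }u. \tag{18}$$

Let $\kappa=k/(6Rs)$, and let $w_0^+$ be the indicator vector of $K_0$. In frame $t$, set
$$w_t(v)=\begin{cases}k/(2s),&v\in H,\\[2pt] \kappa\max\{w^+_{t'}(u):\ \max(0,t-R)\le t'<t,\ u\in N_R(\{v\})\},&v\notin H.\end{cases}$$
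Then compute $\hat x_t$, $\theta_t$ and $w_t^+$ from (10)–(12).

The entries of $w_t$ are at most $1/2$. By (18), their sum is at most $k/2+\kappa\cdot R\cdot3k\cdot s/k=k$. So $w_t$ is a hint. Moreover, all updated weights are at most $1$, so in both cases of the definition
$$w_t(v)\ge\kappa\,w^+_{t'}(u)\qquad\text{whenever }0<t-t'\le R\text{ and }v\in N_R(\{u\}). \tag{19}$$
In particular, by induction, every walk from $K_0$ lies in the support of $w_t$ at time $t$.

Take $m=\lceil C(k/\epsilon)\log(1/\kappa)\rceil$ for a large constant $C$. Let $F_t(K)$ be the event that $K\subseteq\operatorname{supp}(w_t)$ and $A_t$ is not regular for $K$. Both $x_t$ and $w_t$ are determined by the past, and $\log(1/\beta)=O(k\log(1/\kappa))$. By Lem. 9, the hypothesis of Lem. 6 holds.

Fix walks $v_1,\dots,v_k$ from $K_0$ and a horizon $T$. If frame $t$ is lost and $F_t(K_t)$ does not occur, then Lem. 10 gives
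$$\sum_{j=1}^k\theta_t(v_j(t))^2\ge\|(\theta_t)_{K_t}\|^2>\frac{\eta^2m}{10^4}\ge3k\log(1/\kappa). \tag{20}$$
Suppose this happens at $b\ge1$ times in $[T]$. Extend them to a schedule of length $\ell\le b+T/R$. By (12) and (19), each walk satisfies
$$1\ge w^+_{t_\ell}(v_j(t_\ell))\ge\kappa^\ell\exp\Big(\sum_{i=1}^\ell\theta_{t_i}(v_j(t_i))^2\Big).$$
Take logarithms, sum over $j$, and use (20). This gives $3b\le\ell\le b+T/R$, so $b\le T/(2R)$. Together with Lem. 6, at most $T/R\le\delta T$ frames are lost. □

If $n\ge k(R+1)$, then $R\le s/k$ by Lem. 1, so the bounds of Thms. 8 and 11 are both $O((k/\epsilon)\log(s/k))$. Combining them with Thm. 3 gives our main result.

**Theorem 12.** *Let $G$ be a connected graph on $n$ vertices, let $R=\lceil1/\delta\rceil$, and let $s=\max_{|K|\le k}|N_R(K)|$. Suppose that $n\ge k(R+1)$ and $n\ge(k/\epsilon^2)\log(s/k)$. Then the optimal number of measurements per frame for SRISK is*
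$$\Theta((k/\epsilon)\log(s/k)),$$
*with absolute constants, both for general and for non-branching trajectories. In the non-branching case it is attained by Gaussian matrices and one convex program per frame.*
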